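# One Tree or Many? A Sharp Exponent for Dual Functions of Mixed Integer Recourse Problems With a Fixed, Complete Continuous Part

Claude

*Autonomous unpublished manuscript*

## Abstract

Benders' algorithm for two-stage problems with mixed integer recourse can store dual information in two ways: as a list of concave branch-and-bound dual functions, or in one tree shared by all right-hand sides. We determine the worst-case cost of each choice, up to factors polynomial in the bit length of the data. We assume that there are finitely many integer recourse decisions, say $N$, and that the dual region of the continuous recourse variables is a fixed full-dimensional polytope $D\subset\mathbb R^m$.

The answer is governed by one integer $e=e(D)$, defined from the faces of $D$. The value function is a maximum of about $N^e$ concave dual functions, and the list-based algorithm can need that many iterations. Conversely, $k$ right-hand sides that each have a tree of constant size can force a shared tree to have about $k^e$ leaves. That many leaves suffice when branching is unrestricted and node relaxations are ideal. In the same model, the optimal exponent for the work per right-hand side in a single tree is $1-1/e$. For $m\ge2$ we have $\lceil m/2\rceil\le e\le m-1$, and row-wise shortage and surplus penalties give $e=m-\Theta(m/\log m)$. The main tool is a nearly tight bound on the number of convex sets needed to cover the complement of a union of translates of a polyhedral cone.

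## 1 Introduction

Our subject is the two-stage problem

$$\min_{x\in X}\ c^\top x+\sum_{\omega\in\Omega}\mu_\omega\,\phi(h_\omega-T_\omega x),\tag{SP}$$

where $\mu_\omega$ is the probability of scenario $\omega$. The *second-stage value function* is given, for $\beta\in\mathbb R^m$, by

$$\phi(\beta)=\min\{q_I^\top y+q_C^\top y_C\mid W_Iy+W_Cy_C=\beta,\ y\in Y,\ y_C\ge0\}.$$

Here $Y$ is a set of integer vectors, which we call *decisions*. Let $D=\{\pi\mid W_C^\top\pi\le q_C\}$ and $\phi_C(\beta)=\max_{\pi\in D}\pi^\top\beta$. Linear programming duality gives

$$\phi(\beta)=\min_{y\in Y}\ \{q_I^\top y+\phi_C(\beta-W_Iy)\}.\tag{1.1}$$

A function $f\le\phi$ is a *dual function*. It is *strong* at $\beta$ if $f(\beta)=\phi(\beta)$. Choosing one dual feasible solution at each leaf $t$ of a branch-and-bound tree gives the concave dual function of Wolsey (1981),

$$f(\beta)=\min_t\ (\pi_t^\top\beta+\alpha_t).\tag{1.2}$$

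The *generic Benders' algorithm* keeps a list of dual functions for each scenario. It solves (SP) with $\phi$ replaced by the maximum of each list, and stops if this approximation is exact at the solution found. Otherwise it adds a strong dual function for each scenario and repeats.

Hassanzadeh and Ralphs (2014a) proposed replacing the lists by one shared tree with a convex lower bound at each leaf. They showed that, under a finiteness assumption, a single tree can encode all of $\phi$. Their aim was to avoid redundant enumeration, and they left open how well the approach scales. This raises three questions. How much can a single tree save? How much can it lose? How much of it must be revisited for a new right-hand side?

*Example 1.* Let $m=1$ and $\phi(\beta)=\min_{y\in\{1,\dots,N\}}|\beta-y|$. A tree with $N$ leaves represents $\phi$. So does a list of $N+1$ concave functions: one tent between each pair of consecutive integers, and one affine function at each end. ■

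*Example 2.* Let $m=3$ and $\phi_C(\beta)=\max\{0,\beta_1,\beta_2,\beta_3\}$. Describe a point $(\beta,\theta)$ by the coordinates $(-\theta,\beta_1-\theta,\beta_2-\theta,\beta_3-\theta)$. The strict epigraph of each term of (1.1) is then the set of points strictly below some corner in every coordinate.

Take the $2n$ corners $(j,n+1-j,n+1,n+1)$ and $(n+1,n+1,j,n+1-j)$, for $j=1,\dots,n$. The points $(k,n-k,l,n-l)$ with $k,l\in\{0,\dots,n\}$ lie in the hypograph of $\phi$, but the segment between any two of them leaves it. A list therefore needs $(n+1)^2$ concave functions, while a tree needs only $2n$ leaves. ■

We make the following assumptions throughout.

**A1** $D$ is a fixed rational polytope of dimension $m\ge1$. Implied constants depend on $D$.

**A2** $Y$ is finite, nonempty and independent of $\beta$, and $W_I$ and $q_I$ are integral. We write $N=|Y|$. The integer $L\ge1$ is such that $2^L$ bounds $N$ and the absolute values of all entries of $(W_Iy,q_I^\top y)$, $y\in Y$.

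**A3** $X$ is nonempty and compact, and $\Omega$ is finite.

Boundedness of $D$ says that the continuous variables provide complete recourse. It holds, for instance, when every row has penalized artificial variables. The set $Y$ may be described by any side constraints with constant right-hand sides.

We attach to $D$ an integer $e=e(D)$ and show that it answers all three questions.

- **Saving.** A list of $O(N^eL^{2m+1})$ functions (1.2) always represents $\phi$. On some instances the generic algorithm needs $\Omega(N^e)$ iterations, whichever concave dual functions it receives (Theorem 3).
- **Loss.** For $k$ integer right-hand sides of bit length at most $L$, a shared tree with $O(k^eL^{2m+1})$ leaves suffices. On some instances $\Omega(k^e)$ leaves are needed, although separate trees have $O(k)$ leaves in total (Theorem 4).
- **Warm starting.** For each $\eta>0$, some single tree needs to expand only $O(N^{1-1/e+\eta}L^{O(1/\eta)})$ nodes at any right-hand side. On some instances every tree that encodes $\phi$ must expand $\Omega(N^{1-1/e})$ nodes at some right-hand side (Theorem 5).

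All lower-bound instances have logarithmic bit length, so the three exponents are exact. The bounds count dual functions and nodes, not running time. The upper bounds for trees assume unrestricted branching and ideal node relaxations, as defined in Section 5.

Section 2 discusses earlier work. Section 3 recasts $\phi$ geometrically and defines $e(D)$. Section 4 proves the covering theorem on which the upper bounds rest, together with a matching construction. Section 5 derives the three results above, Section 6 evaluates the exponent, and Section 7 concludes.

## 2 Related Work

Dual functions obtained from branch and bound go back to Wolsey (1981) and Schrage and Wolsey (1985); Güzelsoy and Ralphs (2007) survey the theory. Carøe and Tind (1998) used integer programming dual functions as Benders' cuts. The representation (1.1) was studied by Hassanzadeh and Ralphs (2014b). The single-tree method of Hassanzadeh and Ralphs (2014a) is also discussed, in a multilevel setting, by Bolusani et al. (2021). More recently, Kelley et al. (2025) reused trees to generate cuts, and Deza et al. (2026) used them for sensitivity analysis. We know of no matching upper and lower bounds in this literature that compare the two representations.

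Geometrically, (1.1) is a weighted Voronoi diagram under a polyhedral distance. Without weights, Boissonnat et al. (1998) proved that such diagrams have worst-case complexity $\Theta(N^{\lceil m/2\rceil})$ for simplicial distances and the maximum norm. Icking and Ma (2001) proved a tight quadratic bound for polyhedral distances when $m=3$.

These results count faces. Our problem is to cover a region by convex subsets, which in general can require far more sets than the region has faces (Chazelle, 1984). When $D$ is a simplex, the maximal empty orthants provide a cover (Kaplan et al., 2008; Klamroth et al., 2015). For general semi-algebraic functions of three variables, Agarwal et al. (2026) obtained nearly tight bounds for vertical decompositions. There is also an elementary bound for every $D$: the breakpoints of the terms of (1.1) lie on $O(N)$ hyperplanes, and one function (1.2) is strong on each of the $O(N^m)$ cells they define. Table 2.1 compares these bounds.

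| Source | Setting | Number of sets |
|---|---|---|
| Hyperplane arrangement | any fixed $D$ | $O(N^m)$ |
| Kaplan et al. (2008) | $D$ a simplex | $\Theta(N^{\lceil m/2\rceil})$ |
| This paper | any fixed $D$, bit length $L$ | $\Omega(N^{e(D)})$ and $O(N^{e(D)}L^{2m+1})$ |

Table 2.1: Worst-case size of a convex cover of the hypograph of (1.1).

Several of our secondary arguments adapt known ideas. Example 2 is the classical construction for orthants. The grid in Theorem 2 is in the spirit of the constructions of Aronov (2002) and Aronov et al. (2015). Lower bounds from points that cannot share a convex set are familiar in integer programming (Kaibel and Weltge, 2015; Dey et al., 2021). The passage from a cover to a tree in Theorem 5 is the reweighting method of Chazelle and Welzl (1989) and Matoušek (1992). Our main contribution is Theorem 1, which supplies the cover that this method and the other upper bounds require.

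## 3 Value Function Geometry

Put $d=m+1$. For each vertex $\pi$ of $D$, fix an integral positive multiple of $(\pi,-1)$. Let $\mathcal A$ be the set of these vectors, which we call *forms*. They span $\mathbb R^d$, and

$$K=\{\xi\in\mathbb R^d\mid a\cdot\xi\le0\text{ for all }a\in\mathcal A\}$$

is the epigraph of $\phi_C$. For a finite set $P\subset\mathbb R^d$ of *apexes*, define

$$U(P)=\mathbb R^d\setminus\bigcup_{p\in P}(p+\operatorname{int}K)=\{\xi\mid\text{for each }p\in P\text{ some }a\in\mathcal A\text{ has }a\cdot\xi\ge a\cdot p\}.$$

Write $p_y=(W_Iy,q_I^\top y)$. By (1.1), the hypograph of $\phi$ is $U(\{p_y\mid y\in Y\})$.

A vector $\ell\in(\mathbb R\cup\{-\infty\})^{\mathcal A}$ is *clear* of $P$ if each $p\in P$ has a form $a$ with $a\cdot p\le\ell_a$. In that case the polyhedron

$$Q(\ell)=\{\xi\mid a\cdot\xi\ge\ell_a\text{ for all }a\in\mathcal A\}$$

is contained in $U(P)$.

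A *face* is the set of forms that correspond to the vertices of a face of $D$. We include $\emptyset$ and $\mathcal A$. The *rank* of a face is the dimension of its linear span. For $B\subseteq\mathcal A$, let $[B]$ be the smallest face containing $B$.

**Definition 1** A face $F$ is *two-sided modulo* a subspace $V$ if there are $u\in V^\perp$ and $a,a'\in F$ with $a\cdot u>0>a'\cdot u$. Otherwise it is *one-sided modulo* $V$. A *chain* is a sequence of faces $F_1,\dots,F_r$ in which each $F_i$ is two-sided modulo $\operatorname{span}(F_1\cup\dots\cup F_{i-1})$. The *exponent* $e=e(D)$ is the greatest length of a chain.

Equivalently, $F$ is one-sided modulo $V$ when its image in $\mathbb R^d/V$ lies on one closed ray from the origin. This property persists when $V$ is enlarged. The faces in a chain need not be nested. The first has rank at least two and each later one enlarges the span, so $1\le e\le m$.

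*Example 3.* Let $D=[0,1]^4$. Take the edges $(*,0,0,0)$ and $(0,*,1,1)$, followed by $D$ itself. Each edge adds two to the dimension of the span. The function $\pi_3-\pi_4$ vanishes on both edges and takes both signs on $D$. This is a chain of length three. ■

We need two elementary facts about faces.

**Lemma 1** *There is a constant $\Gamma\ge1$ such that the following hold for all $B\subseteq\mathcal A$, $\xi\in\mathbb R^d$ and $\sigma\ge0$.*

1. *If $a\cdot\xi\le\sigma$ on $B$ and $a\cdot\xi\ge-\sigma$ on $[B]$, then $|a\cdot\xi|\le\Gamma\sigma$ on $[B]$.*
2. *If $|a\cdot\xi|\le\sigma$ on $B$, then $|a\cdot\xi|\le\Gamma\sigma$ on $\mathcal A\cap\operatorname{span}B$.*
3. *If $|a\cdot\xi|\le\sigma$ on $B$ and $F$ is one-sided modulo $\operatorname{span}B$, then $F$ does not contain forms $a,a'$ with $a\cdot\xi>\Gamma\sigma$ and $a'\cdot\xi<-\Gamma\sigma$.*
4. *If a subspace $V$ contains $B$ but not $[B]$, then $[B]$ is two-sided modulo $V$.*

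**Proof.** The sum of the forms in $B$ lies in the relative interior of the cone generated by $[B]$. Hence

$$\sum_{a\in B}a=\sum_{a\in[B]}\lambda_a\,a\quad\text{with all }\lambda_a>0.$$

Multiplying by $\xi$ and isolating one term on the right gives (1). Multiplying by a vector of $V^\perp$ that does not annihilate $[B]$ gives (4).

For (2) and (3), write $\xi=\xi_0+\xi_1$ with $\xi_0\in B^\perp$ and $\xi_1\in\operatorname{span}B$. Then $\|\xi_1\|=O(\sigma)$. Forms in $\operatorname{span}B$ vanish on $\xi_0$, and a one-sided face does not take both signs on $\xi_0$. There are finitely many sets $B$, so one constant serves for all. ■

**Lemma 2** *Let $H_1\subseteq\dots\subseteq H_r\subsetneq F$ be faces. There is $a\in F\setminus H_r$ such that $[H_i\cup\{a\}]\subseteq\operatorname{span}(H_i\cup\{a\})$ for every $i$.*

**Proof.** Extend the given faces to a complete flag $\emptyset=E_0\subset E_1\subset\dots\subset E_k=F$, where $E_i$ has rank $i$. Put $E_k'=F$. For $i=k-1,\dots,1$, exactly two faces lie strictly between $E_{i-1}$ and $E'_{i+1}$, by the diamond property of face lattices. One is $E_i$. Call the other $E_i'$, so that $E_i'\cap E_i=E_{i-1}$.

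Let $E_1'=\{a\}$. Then $a\in E_i'$ for all $i$, and induction gives $a\notin E_i$ for $i<k$. The face $E'_{i+1}$ contains $E_i\cup\{a\}$ and has rank $i+1$, so it is spanned by that set. ■

## 4 Lower Approximation of the Value Function

**Theorem 1** *Assume A1. Let $P\subset\mathbb Z^d$ consist of $n\ge1$ points whose entries have absolute value at most $2^L$, where $L\ge1$. Then $U(P)$ is a union of $O(n^eL^{2m+1})$ polyhedra $Q(\ell)$, with each $\ell$ clear of $P$.*

We grow a polyhedron around each point of $U(P)$, and then show that the result is determined by $e$ apexes and $O(\log(L+1))$ further bits. The difficulty is that more than $e$ cones may stop the growth. We record only those that contribute a two-sided face, and prove that the others cannot change the outcome.

We first reduce to finitely many points. Consider an open full-dimensional cell of the arrangement of hyperplanes $a\cdot\xi=a\cdot p$. Maximize a margin $\tau\le1$ by which its defining inequalities hold. The optimum is positive and is attained at a vertex. By Cramer's rule, the cell thus contains a point of norm $O(2^L)$ whose denominators divide a constant. After scaling by that constant, we may take the point to be integral.

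Choose one such *test point* in each open cell contained in $U(P)$. Since $U(P)-\operatorname{int}K\subseteq U(P)$, the closures of these cells cover $U(P)$.

Suppose that $\ell$ is clear and $Q(\ell)$ contains a test point. Lower each $\ell_a$ to the largest value $a\cdot p$ not exceeding it, or to $-\infty$ if there is none. The vector remains clear, and its polyhedron now contains the closure of the whole cell. It therefore suffices to cover the test points.

Let $T$ be the least power of two exceeding $4|a\cdot\xi|$ for all forms $a$ and all test points and apexes $\xi$. The numbers $1,2,4,\dots,T/2$ are called *scales*; there are $O(L)$ of them. Write $\lfloor\alpha\rfloor_t$ for the largest multiple of $t$ not exceeding $\alpha$. Fix a test point $v$, and put $s_p(a)=a\cdot(p-v)$.

---

**The Sweep Around $v$**

**Step 0. Initialize.** Set $V:=\{0\}$ and $t:=1$. Whenever a form $a$ enters $V$, set $t(a)$ to the current value of $t$.

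**Step 1. Two-sided event.** Suppose some apex $p$ and some face $F$ that is two-sided modulo $V$ satisfy $|s_p(a)|\le2\Gamma t$ on $F$. Then set $V:=V+\operatorname{span}F$ and repeat this step.

**Step 2. One-sided event.** Suppose some apex $p$ satisfies

$$a\cdot p>\lfloor a\cdot v\rfloor_{t(a)/2}\ \ (a\in\mathcal A\cap V),\qquad a\cdot p>\lfloor a\cdot v\rfloor_t\ \ (a\in\mathcal A\setminus V).\tag{4.1}$$

Then set $F:=[\{a\mid s_p(a)\le t\}]$ and $V:=V+\operatorname{span}F$, and return to Step 1.

**Step 3. Double.** Set $t:=2t$. If $t<T$, return to Step 1. Otherwise set $t(a):=T$ for all $a\notin V$, and output $\ell_a=\lfloor a\cdot v\rfloor_{t(a)/2}$ for $a\in\mathcal A$.

---

Let $V(t)$ be the subspace when the sweep leaves scale $t$. A form $a$ lies in $V(t)$ exactly when $t(a)\le t$.

**Lemma 3** *There are at most $d$ events, the output $\ell$ is clear, and $v\in Q(\ell)$. At a one-sided event, $F$ is one-sided modulo the preceding subspace $V$, is not contained in $V$, and satisfies $|s_p(a)|\le\Gamma t$ for all $a\in F$. Moreover,*

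$$s_p(a)>-\min\{t(a),t\}\quad\text{for all }a\in\mathcal A.\tag{4.2}$$

**Proof.** Consider the vector with entries $\lfloor a\cdot v\rfloor_{t(a)/2}$ for $a\in V$ and $\lfloor a\cdot v\rfloor_{t/2}$ otherwise. Initially it is $(a\cdot v)_a$, which is clear. Events do not change it. Doubling turns it into the vector of right-hand sides of (4.1), which is clear because Step 2 found no apex. It is therefore always clear, and it ends as $\ell$. Also $\ell_a\le a\cdot v$ for all $a$.

At a one-sided event, (4.1) gives (4.2). Clearness and (4.1) give a form $a\notin V$ with $s_p(a)\le0$, so $F\not\subseteq V$. Lemma 1(1) gives $|s_p|\le\Gamma t$ on $F$. Since Step 1 did not apply, $F$ is one-sided modulo $V$. Events of both kinds enlarge $V$, so there are at most $d$. ■

The next lemma describes the apex of a one-sided event at all scales, including those much finer than the event itself. For such an event, with apex $p$, and for a scale $\sigma$, define

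$$B(\sigma)=\{a\in\mathcal A\mid t(a)\le\sigma,\ s_p(a)\le\sigma\},\qquad H(\sigma)=[B(\sigma)].$$

**Lemma 4** *Consider a one-sided event with face $F$, scale $t^*$ and preceding subspace $V$.*

1. *For every scale $\sigma$, we have $H(\sigma)\subseteq V(\sigma)$ and $|s_p|\le\Gamma\sigma$ on $H(\sigma)$.*
2. *There is a form $a^*\in F\setminus V$ such that, for every scale $\sigma$, the face $G(\sigma)=[H(\sigma)\cup\{a^*\}]$ lies in $\operatorname{span}(H(\sigma)\cup\{a^*\})$.*

**Proof.** Suppose $H(\sigma)\not\subseteq V(\sigma)$, and let $\tau\ge2\sigma$ be the largest $t(a)$ on $H(\sigma)$. Then $V(\tau/2)$ contains $B(\sigma)$ but not $H(\sigma)$. By Lemma 1(4), $H(\sigma)$ is two-sided modulo $V(\tau/2)$. By (4.2) and Lemma 1(1), $|s_p|\le\Gamma\tau$ on $H(\sigma)$. Step 1 was thus still applicable when the sweep left scale $\tau/2$, a contradiction. So $H(\sigma)\subseteq V(\sigma)$. Applying (4.2) and Lemma 1(1) again completes (1).

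The image of $F$ modulo $V$ lies on one ray, so $F\cap V$ is a proper face of $F$. For $\sigma<t^*$, the faces $H(\sigma)$ are nested and lie in $F\cap V$. Apply Lemma 2 to these faces, followed by $F\cap V$, to obtain $a^*$. For $\sigma\ge t^*$, the generators of $F$ lie in $B(\sigma)$. Then $a^*\in H(\sigma)$ and $G(\sigma)=H(\sigma)$. ■

We call $a^*$ the *normal* of the event.

We now choose which apexes to record. A *mark* consists of an apex, a face and a scale.

- A two-sided event gives the single mark $(p,F,t)$. Its *core* is $F$.
- A one-sided event gives the marks $(p,G(\sigma),\sigma)$ for all scales $\sigma$. Their cores are the faces $H(\sigma)$.

Order the marks by scale. Within one scale, put the marks of two-sided events first, in order of occurrence. Go through the list and *keep* a mark if its face is two-sided modulo the span of the faces already kept.

**Lemma 5** *At most $e$ marks are kept, and they include the mark of every two-sided event.*

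**Proof.** The kept faces form a chain, which proves the first claim.

Let a two-sided event with face $F$ enlarge $V^-$ to $V^+$, and let $Z$ be the span of the normals of later events. By Lemma 4, the face of every earlier mark lies in $V^-+Z$. The later normals are linearly independent modulo $V^+$, so $V^+\cap(V^-+Z)=V^-$. Thus $V^+/V^-$ embeds in $\mathbb R^d/(V^-+Z)$, and $F$ remains two-sided modulo $V^-+Z$. Its mark is therefore kept. ■

It is convenient to replace $v$ by a rounded point. Choose a basis of forms adapted to the successive subspaces $V$, using the normal at each one-sided event. Let $z$ satisfy $a\cdot z=\ell_a$ for every basis form $a$. Each form $a$ lies in the span of the basis forms $b$ with $t(b)\le t(a)$. Lemma 1(2) therefore gives

$$|a\cdot(z-v)|\le\Gamma t(a),\qquad|a\cdot z-\ell_a|\le2\Gamma t(a)\qquad(a\in\mathcal A).\tag{4.3}$$

Fix the constants $\gamma=1/(2\Gamma^2)$ and $\varepsilon=\gamma^d/(4\Gamma^2)$, and an integer $R>20\Gamma^2\gamma^{-d}$. The *code* of $v$ consists of:

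- (a) the sequence of events, with their kinds, faces, scales and normals, but without their apexes;
- (b) the kept marks, including their apexes, their cores and the events they come from;
- (c) the residues modulo $R$ of the integers $2\ell_a/t(a)$, for $a\in\mathcal A$;
- (d) for each kept mark, with apex $p$ and scale $\sigma$, and each $b$ in its core, the integer $\lfloor b\cdot(z-p)/(\varepsilon\sigma)\rfloor$.

Part (a) has $O(L^d)$ possible values and determines every $t(a)$. Part (b) has $O((nL)^e)$ values. Part (c) has $O(1)$ values. So does part (d), because Step 1, Lemma 4(1) and (4.3) give $|b\cdot(z-p)|\le3\Gamma\sigma$. Since $d+e\le2m+1$, there are $O(n^eL^{2m+1})$ codes. Theorem 1 now follows from the next lemma.

**Lemma 6** *Test points with the same code have the same output.*

**Proof.** Suppose that $v$ and $v'$ have the same code but different outputs $\ell$ and $\ell'$. Put $\delta=z'-z$.

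*First, $\delta$ is large where the outputs differ.* By (4.3),

$$|a\cdot\delta-(\ell'_a-\ell_a)|\le4\Gamma t(a)\qquad(a\in\mathcal A).\tag{4.4}$$

If $\ell'_a\ne\ell_a$, then part (c) and $R>16\Gamma$ give

$$|\ell'_a-\ell_a|\ge\frac{R\,t(a)}2,\qquad\frac{a\cdot\delta}{\ell'_a-\ell_a}\ge\frac12.\tag{4.5}$$

*Second, $\delta$ is small on the kept faces.* Part (d) gives $|b\cdot\delta|\le\varepsilon\sigma$ on the core of a kept mark of scale $\sigma$. Suppose the mark comes from a one-sided event with normal $a^*$. Both $\ell_{a^*}$ and $\ell'_{a^*}$ are within $2\Gamma t(a^*)$ of $a^*\cdot p$, by Lemma 3. By (4.5) they are equal, so $a^*\cdot\delta=0$.

By Lemma 4(2), the span of the kept faces of scale at most $\sigma$ is therefore spanned by forms $b$ with $|b\cdot\delta|\le\varepsilon\sigma$. The face of every mark of scale $\sigma$, kept or not, is one-sided modulo this span. Lemma 1(3) now gives the following, for both sweeps:

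$$\text{no mark of scale }\sigma\text{ has forms }a,a'\text{ in its face with }a\cdot\delta<-\Gamma\varepsilon\sigma\text{ and }a'\cdot\delta>\Gamma\varepsilon\sigma.\tag{4.6}$$

We will find a mark that violates (4.6).

*Third, we select an event.* Let $t$ be the largest $t(a)$ among forms with $\ell_a\ne\ell_a'$. All outputs have entries in $[-T,T]$, so (4.5) implies $t<T$. Let $\{0\}=V_0\subset\dots\subset V_J=V(t)$ be the successive subspaces up to scale $t$. They are common to both sweeps. Put

$$\rho_0=0,\qquad\rho_j=\max\{|a\cdot\delta|\mid a\in\mathcal A\cap V_j\},\qquad\rho=\rho_J.$$

By (4.5), $\rho\ge Rt/4$. Take the least $j\ge1$ with $\rho_j\ge\gamma^{J-j}\rho$. Then

$$\rho_{j-1}\le\gamma\rho_j,\qquad\rho_j\ge\gamma^d\rho>5\Gamma^2t.\tag{4.7}$$

Let $F$ be the face of event $j$. If this event were two-sided, its mark would be kept, by Lemma 5. Lemma 1(2) would then give $\rho_j\le\Gamma\max\{\gamma\rho_j,\varepsilon t\}$, contrary to (4.7). So the event is one-sided.

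Each $a\in F\setminus V_{j-1}$ spans $V_j$ together with $V_{j-1}$. Lemma 1(2) gives $|a\cdot\delta|\ge\rho_j/\Gamma>\Gamma\rho_{j-1}$. By Lemma 1(3), these numbers $a\cdot\delta$ all have the same sign. Exchanging $v$ and $v'$ if necessary, we may assume that

$$a\cdot\delta\le-\rho_j/\Gamma\qquad(a\in F\setminus V_{j-1}).\tag{4.8}$$

*Finally, we use the clearness of $\ell'$.* Let $p$ and $a^*$ be the apex and normal of event $j$ in the sweep around $v$. Some form $a'$ satisfies $\ell'_{a'}\ge a'\cdot p$. It is not in $F\setminus V_{j-1}$, because for $a$ in that set, (4.4), (4.7), (4.8) and (4.2) give

$$\ell'_a<\ell_a-\Gamma t\le a\cdot v-t<a\cdot p.$$

It follows that $a'\cdot p>\ell_{a'}$. Indeed, this is (4.1) if $a'\in V_{j-1}$, and it follows from $s_p(a')>0$ if $a'\notin F$. Hence $\ell'_{a'}>\ell_{a'}$. Consequently $t(a')\le t$ and

$$\ell'_{a'}-\ell_{a'}\ge\max\{s_p(a'),t(a')\}.$$

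Let $\sigma$ be the least power of two that is at least this maximum. It is a scale, since $s_p(a')<T/2$ and $t(a')<T$. We have $a'\in B(\sigma)$, so $G(\sigma)$ contains both $a'$ and $a^*$. By (4.5),

$$\rho\ge a'\cdot\delta>\sigma/4\ge\Gamma\varepsilon\sigma.$$

By (4.7) and (4.8),

$$a^*\cdot\delta\le-\gamma^d\rho/\Gamma<-\gamma^d\sigma/(4\Gamma)=-\Gamma\varepsilon\sigma.$$

The mark $(p,G(\sigma),\sigma)$ violates (4.6). ■

The matching construction turns a longest chain into a grid, with one family of cones for each face.

**Theorem 2** *Assume A1. For each $n\ge1$ there are a set $P\subset\mathbb Z^d$ of at most $en$ apexes and a matrix $\Xi\in\mathbb Z^{d\times e}$ with the following properties. All entries are bounded by a polynomial in $n$. The points $\Xi k$, $k\in\{0,\dots,n\}^e$, lie in $U(P)$. For any two distinct such indices $k,k'$, the segment from $\Xi k$ to $\Xi k'$ leaves $U(P)$.*

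**Proof.** Let $F_1,\dots,F_e$ be a chain. Choose integer vectors as follows:

- $u_i$ annihilates $F_1,\dots,F_{i-1}$, and $F_i$ takes both signs on it;
- $w_i$ satisfies $a\cdot w_i=0$ on $F_i$ and $a\cdot w_i\ge1$ on $\mathcal A\setminus F_i$;
- $g=(0,\dots,0,-1)$, so that $a\cdot g\ge1$ for all forms $a$.

Let $A$ be an integer bounding all $|a\cdot u_i|$ and $a\cdot g$. Define recursively

$$b_i=1+2nA\sum_{l<i}M_l,\qquad M_i=(A+1)b_i.$$

With a large integer $M$, put

$$\Xi k=\sum_i2k_iM_iu_i,\qquad p_{ij}=(2j-1)M_iu_i+b_ig+Mw_i\quad(1\le i\le e,\ 1\le j\le n).$$

A polynomially bounded $M$ ensures that $a\cdot(p_{ij}-\Xi k)>0$ for all $a\notin F_i$ and all real $k\in[0,n]^e$. For $a\in F_i$, the vectors $u_l$ with $l>i$ contribute nothing, so

$$a\cdot(p_{ij}-\Xi k)=(2j-1-2k_i)M_i\,(a\cdot u_i)+b_i\,(a\cdot g)+E,\qquad|E|<b_i.$$

If $k_i$ is an integer, some $a\in F_i$ makes the first term at most $-M_i$, and the whole expression is negative. Thus all grid points lie in $U(P)$.

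If $k_i=j-\frac12$, the expression is positive for every $a\in F_i$, so $\Xi k\in p_{ij}+\operatorname{int}K$. Every segment between distinct grid indices contains such a $k$. ■

## 5 Consequences for the Algorithm

We begin with lists. Any finite set of integer apexes arises from a recourse problem: let $Y$ be the set of unit vectors, and take the apexes as the columns of $W_I$ with $q_I^\top$ appended as a last row. We call this the *selection formulation*.

**Theorem 3** *Assume A1–A3.*

1. *The function $\phi$ is the maximum of $M=O(N^eL^{2m+1})$ dual functions (1.2), each obtained from the tree that enumerates $Y$. If the generic algorithm always receives strong dual functions from this family, it stops within $|\Omega|M+1$ iterations.*
2. *For every $N>e$ there is an instance with at most $N$ decisions, $L=O(\log N)$, one scenario and $e$ integer first-stage variables on which the generic algorithm needs at least $(N/e)^e$ iterations. This holds for every choice of concave dual functions.*

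**Proof.** Apply Theorem 1 to the apexes $p_y$. For each resulting vector $\ell$ and each $y\in Y$, choose a form $a$ with $a\cdot p_y\le\ell_a$. The corresponding vertex $\pi_y$ of $D$ is dual feasible at the leaf $y$. The function

$$f_\ell(\beta)=\min_{y\in Y}\{q_I^\top y+\pi_y^\top(\beta-W_Iy)\}$$

is a dual function whose hypograph contains $Q(\ell)$. Hence $\max_\ell f_\ell=\phi$. If every function returned in an iteration is already on its scenario's list, the approximation is exact and the algorithm stops. This proves (1).

For (2), use the selection formulation with the apexes of Theorem 2 and $n=\lfloor N/e\rfloor$. Let $X=\{0,\dots,n\}^e$. Choose $h=0$, the technology matrix $T_1$ and the cost $c$ so that $\Xi x=(-T_1x,-c^\top x)$. Every grid point lies in the hypograph of $\phi$, so the optimal value of (SP) is nonnegative.

At termination, the master problem has this same value. Each $x\in X$ therefore has a listed function $f$ with $c^\top x+f(-T_1x)\ge0$. In other words, $\Xi x$ lies in the hypograph of $f$. That hypograph is a convex subset of $U(P)$, so it contains at most one grid point. The list thus has at least $(n+1)^e\ge(N/e)^e$ members. ■

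On the same instance, a single tree with at most $N$ leaves and $|\mathcal A|$ affine functions per leaf is exact everywhere.

We now turn to the cost of sharing. A *tree* is a rooted binary tree of nonempty subsets of $Y$, with root $Y$, in which the children of a node partition it. The *ideal bound* at a node $S$ is

$$\phi^S(\beta)=\min_{y\in\operatorname{conv}S}\{q_I^\top y+\phi_C(\beta-W_Iy)\}.$$

The node is *open* at $\beta$ if $\phi^S(\beta)<\phi(\beta)$. The tree is *strong* at $\beta$ if no leaf is open there. The open nodes are those that a search from the root cannot prune, even when given the optimal value.

The function $\phi^S$ is the greatest convex lower bound on the subproblem at $S$. Our lower bounds therefore apply to any branch-and-cut tree that branches on splits in $y$ and uses linear cuts in $(y,y_C,\beta)$ valid for all $\beta$. They also cover bounds inherited from ancestors, as in Hassanzadeh and Ralphs (2014a). Our upper bounds use ideal bounds and arbitrary partitions. Both are available in the selection formulation, by branching on sums of variables.

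The key observation is that decisions and right-hand sides play symmetric roles. Put $v_\beta=(\beta,\phi(\beta))$. Then every point $-p_y$ lies in $U(\{-v_\beta\})$, and

$$S\text{ is open at }\beta\iff\operatorname{conv}\{-p_y\mid y\in S\}\not\subseteq U(\{-v_\beta\}).\tag{5.1}$$

**Theorem 4** *Assume A1 and A2, and use ideal bounds.*

1. *Each right-hand side has a strong tree with at most $|\mathcal A|$ leaves.*
2. *Any $k\ge1$ integer right-hand sides with entries of absolute value at most $2^L$ have a common strong tree with $O(k^eL^{2m+1})$ leaves.*
3. *For every $k>e$ there is an instance with at most $k$ such right-hand sides and $L=O(\log k)$ in which every common strong tree has at least $(k/e)^e$ leaves.*

**Proof.** For (1), group the decisions according to a form $a$ with $a\cdot p_y\le a\cdot v_\beta$, and use the groups as leaves.

For (2), note that the points $-v_\beta$ become integral after scaling by a constant. Apply Theorem 1 with these points as apexes. Group the decisions according to a covering polyhedron that contains $-p_y$. By (5.1), no group is open at any of the given right-hand sides.

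For (3), apply Theorem 2 with $n=\lfloor k/e\rfloor$, and let the points $p_y$ be the negatives of the grid points. Write $-p_{ij}=(\beta_{ij},\theta_{ij})$. No grid point lies in $p_{ij}+\operatorname{int}K$, so $\theta_{ij}\le\phi(\beta_{ij})$. If a node $S$ contains two decisions, the segment between their grid points meets some $p_{ij}+\operatorname{int}K$. Then $\phi^S(\beta_{ij})<\theta_{ij}$, and $S$ is open at $\beta_{ij}$. A tree that is strong at every $\beta_{ij}$ therefore has $(n+1)^e$ singleton leaves. ■

**Theorem 5** *Assume A1 and A2, and use ideal bounds.*

1. *For every fixed integer $h\ge1$, there is a tree that is strong everywhere and has $O(N^{1-1/e+1/h}L^{(2m+3)h})$ open nodes at each $\beta\in\mathbb R^m$.*
2. *For every $N\ge2$ there is an instance with $L=O(\log N)$ in which each tree that is strong everywhere has at least $(N-1)/(eN^{1/e})$ open nodes at some right-hand side.*

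**Proof.** For (2), use the instance from the proof of Theorem 4(3) with $n+1=\lceil N^{1/e}\rceil$, and retain $N$ of the grid points. The tree has $N-1$ internal nodes. Each is open at one of at most $en<eN^{1/e}$ right-hand sides, and averaging gives the claim.

For (1), let $\mathcal V$ be the set of test points of Section 4 for the apexes $p_y$. Its size is at most $(N+1)^{|\mathcal A|}=2^{O(L)}$. Say that $v\in\mathcal V$ *settles* $S$ if one form $a$ satisfies $a\cdot p_y\le a\cdot v$ for all $y\in S$. Each $v_\beta$ lies in the closure of the cell of some test point, and no set settled by that test point is open at $\beta$. It suffices to bound the number of nodes that a test point fails to settle.

We first show that, for $1\le r\le N$, any $S\subseteq Y$ can be partitioned into at most $r$ classes of size at most $s=\lceil|S|/r\rceil$, such that each test point fails to settle at most

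$$\kappa=O(r^{1-1/e}L^{2m+3})$$

classes. Give each test point weight one, and remove classes of size $s$ one at a time.

Suppose the number of remaining decisions, divided by $s$ and rounded down, is $j\ge1$. Draw $b$ test points independently, in proportion to their weights, and use their negatives as apexes. As $\ell$ varies, there are only $2^{O(L)}$ different sets

$$\mathcal V_\ell=\{v\in\mathcal V\mid-a\cdot v>\ell_a\text{ for all }a\in\mathcal A\}.$$

By a union bound, some sample meets every such set whose relative weight exceeds $C_1L/b$, for a constant $C_1\ge1$. For this sample, every clear vector $\ell$ has $\mathcal V_\ell$ of relative weight at most $C_1L/b$.

Theorem 1 covers all the points $-p_y$ by at most $C_0b^eL^{2m+1}$ polyhedra $Q(\ell)$ that are clear of the sample. Take

$$b=\big\lfloor(j/(C_0L^{2m+1}))^{1/e}\big\rfloor.$$

If $b\ge1$, one polyhedron contains the points $-p_y$ of $s$ remaining decisions. Make these decisions the next class. Every test point outside $\mathcal V_\ell$ settles it. The test points that fail to settle it thus have relative weight $O(L^{2m+2}j^{-1/e})$. If $b=0$, this bound holds for any class, provided its constant is large enough. Double the weights of the test points that fail, and continue.

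The index $j$ decreases by one at each step. The logarithm of the final total weight is therefore

$$O(L)+O\Big(L^{2m+2}\sum_{j\le r}j^{-1/e}\Big)=O(r^{1-1/e}L^{2m+3}).$$

This bounds the number of doublings of any one test point. The leftover decisions form at most one more class, which proves the partition claim.

Apply the claim recursively with $r=\lceil N^{1/h}\rceil$. After $h$ levels, all classes are singletons. Subsets of a settled set are settled, so a test point fails to settle at most $\kappa^i$ sets at level $i$. Replace each partition by at most $r-1$ binary splits. The number of open nodes is then at most

$$r\sum_{i<h}\kappa^i=O(N^{1-1/e+1/h}L^{(2m+3)h}).\qquad■$$

## 6 Values of the Exponent

The exponent is unchanged by affine isomorphisms of $D$. An important case is that in which the continuous variables are penalized shortages and surpluses in the individual rows. Then $D$ is a box. We write $\iota_c$ for the $c$-th unit vector.

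**Theorem 6** *Assume A1 and $m\ge2$.*

1. *We have $\lceil m/2\rceil\le e(D)\le m-1$. Simplices attain the lower bound, and in every dimension some polytope attains the upper bound.*
2. *If $D$ is a box, then $e(D)=m-\Theta(m/\log m)$, with absolute implied constants.*

**Proof.** (1) The faces of ranks $2,4,\dots$ in a complete flag form a chain of length $\lfloor d/2\rfloor=\lceil m/2\rceil$. For a simplex the forms are independent, so each face of a chain must contribute two new forms. The bound is then exact.

In a chain of length $m$, the first face would have rank two and the second would add exactly one dimension. A positive combination of two forms outside $F_1$ would then lie in $\operatorname{span}F_1$. This is impossible, since some vector annihilates $F_1$ and is positive on all other forms. Hence $e\le m-1$.

The two bounds coincide for $m\le3$. For $m\ge4$, let $\nu_j=(j,j^2,j^3,0,\dots,0)\in\mathbb R^m$. Let $D$ be the convex hull of $\nu_1,\dots,\nu_4$ and the points $\nu_j\pm\iota_{j-1}$, $5\le j\le m+1$. Projection onto the first three coordinates shows that $\{\nu_1,\nu_2\}$, $\{\nu_3,\nu_4\}$ and the pairs $\{\nu_j\pm\iota_{j-1}\}$ are edges. In this order they form a chain of length $m-1$.

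(2) Take $D=[0,1]^m$, and identify forms with the vectors $(\pi,1)$.

*Upper bound.* Let $F_1,\dots,F_e$ be a chain, with successive spans $V_i$. Let $J_i$ be the set of coordinates that vary on $F_i$. Call step $i$ *thin* if it adds one dimension, and let $j\ge1$ be the number of other steps. Then $e+j\le m+1$.

At a thin step, $F_i$ maps to a segment modulo $V_{i-1}$ with the origin in its interior. So some relative interior point $\nu_i$ of the face satisfies $(\nu_i,1)\in V_{i-1}$. Consequently $V_i=V_{i-1}+\operatorname{span}\{\iota_c\mid c\in J_i\}$. Choose $c_i\in J_i$ with $\iota_{c_i}\notin V_{i-1}$. This coordinate belongs to no earlier $J_l$.

Choose one vertex from each of the $j$ other faces. For a thin step $i$, let $g_i\in\{0,1\}^j$ list the entries of these vertices in coordinate $c_i$. The vector $(\nu_i,1)$ is a linear combination of the chosen vertices, with some coefficient vector $\lambda$, and of unit vectors indexed by $J_1\cup\dots\cup J_{i-1}$. Therefore

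$$\lambda\cdot g_i\in(0,1),\qquad\lambda\cdot g_l\in\{0,1\}\ \text{ for every thin }l>i.$$

Thus $g_i$ is not in the lattice generated by the later $g_l$.

Add these vectors to a lattice in reverse order. At most $j$ additions increase its rank, and each of those multiplies its determinant by at most $\sqrt j$. Every other addition divides the determinant by at least two. An integer lattice has determinant at least one, so

$$e-j\le j+\tfrac j2\log_2j.$$

Since $e\ge m/2$, this gives $j=\Omega(m/\log m)$. Together with $e\le m+1-j$ and $e\le m-1$, it proves the upper bound.

*Lower bound.* Let

$$C=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad\text{so that}\qquad C^{-1}\begin{pmatrix}0\\1\\0\end{pmatrix}=\frac12\begin{pmatrix}1\\-1\\1\end{pmatrix}.$$

Consider a network with layers $0,\dots,k$, each with $3^k$ wires indexed by $\{1,2,3\}^k$. Layer $t$ is obtained from layer $t-1$ by applying $C$ to every triple of wires whose indices differ only in position $t$. Call each such application a *gate*. Order the $k3^{k-1}$ gates by layer.

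Use one coordinate for the first input wire of each gate, and one for each wire of the last layer. This gives $m=(k+3)3^{k-1}$. Let $Z\subset\mathbb R^m$ be the subspace of values that the network can carry. Since $C$ is invertible, a vector of $Z$ that vanishes on the last layer is zero.

For gate $i$, set its second output to one and all other wires of that layer to zero. This determines a vector of $Z$. Its coordinate $i$ is $\frac12$, and the coordinates of the other gates in the same layer are zero. The coordinates of later layers are in $\{0,1\}$, because tensor products of $C$ and identity matrices have entries in $\{0,1\}$. Setting the coordinates of gates $1,\dots,i-1$ to zero gives the midpoint of an edge $F_i$ of the cube, with direction $\iota_i$.

The subspace $(Z+\operatorname{span}\{\iota_1,\dots,\iota_{i-1}\})\times\mathbb R$ contains this midpoint and $F_1,\dots,F_{i-1}$, but not $\iota_i$. So $F_i$ is two-sided modulo this subspace, and the edges form a chain of length $m-3^k$.

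For general $m$, take the least $k$ with $(k+3)3^{k-1}\ge m$. If $m\ge3^k$, retain only $m-3^k$ gate coordinates; the argument is unchanged. In all cases $e\ge m-3^k$, and $3^k=O(m/\log m)$. ■

The logarithmic gain in part (2) resembles the one in coin-weighing problems (Lindström, 1965), where it also comes from the large determinants of zero-one matrices.

## 7 Conclusions

For a fixed dual polytope and finitely many integer decisions, neither way of storing dual information dominates the other. A tree with $N$ leaves can replace about $N^e$ concave dual functions. On the other hand, $k$ trees of constant size can require about $k^e$ leaves when merged. The exponent is the same in both directions because both questions concern convex covers of the complement of translated cones. It depends only on the continuous part of the recourse problem, and for the usual row-wise penalties it is asymptotically the number of rows.

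Several questions remain. We do not know whether the powers of $L$ can be removed from Theorem 1. We have not treated unbounded $D$, where the value function may be discontinuous. Our upper bounds are built from the list of decisions, and it would be valuable to attain them without that enumeration. For trees, it would also be valuable to attain them with weaker relaxations. Finally, our lower bounds for trees do not cover cuts or branching rules that depend nonlinearly on the right-hand side, so such devices may give smaller shared trees.
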